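# HOW MANY PARTS STABLE REGULARITY NEEDS: TRANSITIONS AT 2δ, 3δ AND 4δ FOR FUNCTIONS OMITTING LONG (k,δ)-LADDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conant and Terry used their tree/ladder correspondence to prove a regularity lemma for functions $f\colon X\times Y\to[0,1]$ on finite sets that omit $(k,\delta)$-ladders. For every accuracy $s>4\delta$, the sets $X$ and $Y$ can be cut into polynomially many parts, in $1/\varepsilon$, so that on every pair of parts $f$ varies by less than $s$ outside an $\varepsilon$-fraction of the entries. We determine what better accuracy costs. Fix $k$ at least an absolute constant, fix $\delta>0$ and $s\le1$, and let $\varepsilon\to0$. The worst-case number of parts is doubly exponential in a power of $1/\varepsilon$ for $\delta<s<2\delta$, exponential in a power of $1/\varepsilon$ for $2\delta<s<3\delta$, and $\exp((\log 1/\varepsilon)^{2+o(1)})$ for $3\delta<s<4\delta$. In each range we prove an upper and a lower bound of the stated type. In particular, the constant $4$ cannot be lowered in any polynomial bound. The boundary values $s=\delta,2\delta,3\delta,4\delta$ are not settled.

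## 1. Introduction

**1.1. Ladders, trees and partitions.** Throughout, $X$ and $Y$ are finite nonempty sets and $[n]=\{1,\dots,n\}$. We regard $f\colon X\times Y\to[0,1]$ as a matrix with rows $X$ and columns $Y$.

Following [1], a *$(k,\delta)$-ladder* for $f$ consists of rows $x_1,\dots,x_k$, columns $y_1,\dots,y_k$ and thresholds $r_1,\dots,r_k\in[0,1]$ with
$$i\le j\implies f(x_i,y_j)\ge r_i+\delta,\qquad i>j\implies f(x_i,y_j)\le r_i .$$
A *$(t,\delta)$-tree* has a row $x_\sigma$ and a threshold $r_\sigma\in[0,1]$ for each binary word $\sigma$ of length less than $t$, and a column for each binary word of length $t$. The row $x_\sigma$ must be at most $r_\sigma$ on the columns whose word extends $\sigma0$, and at least $r_\sigma+\delta$ on those whose word extends $\sigma1$.

Following [2], a function on a finite set $V$ is *$\varepsilon$-almost $s$-constant* if there is a set of more than $(1-\varepsilon)|V|$ points on which any two of its values differ by less than $s$.

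**Definition 1.** An *$(s,\varepsilon)$-partition* for $f$ is a partition of $X$ and a partition of $Y$ such that $f$ is $\varepsilon$-almost $s$-constant on $A\times B$ for every part $A$ of $X$ and every part $B$ of $Y$. Its *size* is the larger of the two numbers of parts. Let $N(k,\delta,s,\varepsilon)$ be the least $N$ such that every $f$ omitting $(k,\delta)$-ladders has an $(s,\varepsilon)$-partition of size at most $N$, or $\infty$ if there is no such $N$.

**1.2. The theorem being sharpened, and the question behind it.** Malliaris and Shelah [4] proved that graphs without long ladders have homogeneous partitions of polynomial size with no irregular pairs. Chavarria, Conant and Pillay [5] extended this to functions, for $s>10\delta$ and with no explicit bound. Conant and Terry [2] reached $s>4\delta$ with a polynomial bound.

Their proof rests on Theorem 1.11 of [1], by which a tree of scale $2\delta$ and height $\binom{2k}{k}-1$ forces a $(k,\delta)$-ladder. The height governs the exponent of the polynomial. The note [3] finds the least sufficient height for $k=2,3$. For relations, see [10] on the height and [11] on the number of parts.

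The change of scale governs the constant $4$. One factor $2$ is lost in passing between trees and ladders, and this loss is necessary ([1, Proposition 3.4]; see also [3, §6]). A second factor $2$ is lost in combining the two sides, and that step is tight too [2, Example 2.7]. Remark 1.14(2) of [2] concludes that any improvement would need another strategy. These examples limit a method of proof. They do not say how many parts are actually needed below $4\delta$, which is the question answered here.

**1.3. Results.**

**Theorem 2.** *There are absolute constants $k_0$ and $c>0$ with the following property. Let $k\ge k_0$, $\delta>0$ and $0<s\le1$. Then there is $C=C(k,\delta,s)$ such that, for all sufficiently small $\varepsilon$, the number $N(k,\delta,s,\varepsilon)$ satisfies the bounds below. The upper bounds hold for every $k\ge1$.*

| | accuracy | lower bound | upper bound |
|---|---|---|---|
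| (a) | $s<\delta$ | $\infty$ | |
| (b) | $\delta<s<2\delta$ | $\exp\exp(\varepsilon^{-c})$ | $\exp\exp(\varepsilon^{-C})$ |
| (c) | $2\delta<s<3\delta$ | $\exp(\varepsilon^{-c})$ | $\exp(\varepsilon^{-C})$ |
| (d) | $3\delta<s<4\delta$ | $\exp\big((\log\frac1\varepsilon)^{2-o(1)}\big)$ | $\exp\big(C\log^2\frac1\varepsilon\big)$ |
| (e) | $4\delta<s$ | $\varepsilon^{-c}$ | $\varepsilon^{-C}$ |

The content of the theorem is in rows (b), (c) and (d). Row (a) and the lower bound in (e) are elementary, and the upper bound in (e) is the theorem of [2].

Thus a single hypothesis gives four different finite growth types, which change at integer multiples of the ladder scale. Only the last occurs for graphs. The lower bounds in (b), (c) and (d) use functions with three, four and five values respectively. They remain true if a twentieth of the rows and a twentieth of the columns may be discarded before partitioning.

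Below scale $2\delta$ the function may have arbitrarily tall trees, so the usual proof of stable regularity is unavailable in row (b). Its replacement is Theorem 8, which produces ladders with no loss of scale.

**1.4. What is proved and what is quoted.** We use four results from the literature, stated as Facts 3–6, together with Hoeffding's inequality and Bertrand's postulate. Everything else is proved below. No computation is used, and the proofs have not been formalised. The constants $k_0$ and $c$ have not been optimised.

## 2. Preliminaries

**Fact 3** ([1, Theorem 1.11])**.** *If $f$ omits $(k,\delta)$-ladders, then it omits $(t,2\delta)$-trees for $t=\binom{2k}{k}-1$.*

**Fact 4** ([2, Theorem 1.9 and Remark 1.8])**.** *For $\gamma>0$ and $0<\varepsilon<1$ we have $N(k,\delta,4\delta+2\gamma,\varepsilon)\le(9/\varepsilon)^{4^{\lceil1/\gamma\rceil k}}$.*

A class of maps $Z\to\{0,1,*\}$ *shatters* $S\subseteq Z$ if every map $S\to\{0,1\}$ is the restriction of a member.

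**Fact 5** ([6])**.** *Let $|Z|=n\ge2$, and suppose a class of maps $Z\to\{0,1,*\}$ shatters no set of size $k$. Then there is a family of at most $\exp(O(k\log^2n))$ maps $Z\to\{0,1\}$ such that each member $h$ of the class agrees with one of them wherever $h\neq*$.*

Let $\chi^*(n)$ be the largest chromatic number of a graph whose edge set can be partitioned into at most $n$ complete bipartite graphs.

**Fact 6** ([7], in the form used in [6])**.** *As $n\to\infty$, $\chi^*(n)\ge\exp((\log n)^{2-o(1)})$.*

A row $x$ *$(s,\varepsilon)$-splits* a nonempty set $B\subseteq Y$ if, for some $r$, both sets
$$\{y\in B:f(x,y)\le r\},\qquad\{y\in B:f(x,y)\ge r+s\}$$
have at least $\varepsilon|B|$ elements. We call $B$ *$(s,\varepsilon)$-good* if no row splits it. Up to a factor $2$ in $\varepsilon$, this is the notion of [2]. Singletons are good.

**Lemma 7.** *Let $0<\varepsilon<1$. Suppose that every nonempty $B\subseteq Y$ contains an $(s,\varepsilon)$-good set of size at least $|B|/D$. Then $Y$ has a partition $B_1,\dots,B_m$ with $m\le D^2/\varepsilon$, and there are numbers $r(x,j)\in[0,1]$, such that for every $x$ and $j$,*
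$$f(x,y)\in[\,r(x,j),\,r(x,j)+s\,)$$
*for all but fewer than $3\varepsilon|B_j|$ of the points $y\in B_j$.*

*If $f$ omits $(t,s)$-trees, the hypothesis holds with $D=\varepsilon^{-t}$.*

*Proof.* Let $B$ be good and let $x$ be a row. Take the least $r$ such that $f(x,\cdot)\le r$ at $\varepsilon|B|$ or more points of $B$. Fewer than $\varepsilon|B|$ points have value below $r$. By goodness, fewer than $\varepsilon|B|$ have value at least $r+s$.

Now repeatedly remove a good set containing at least a $1/D$ fraction of what remains, until at most $\varepsilon|Y|/D$ points are left. Each removed set has more than $\varepsilon|Y|/D^2$ points, and the first has at least $|Y|/D$. Add the leftover points to the first set. This gives the partition.

For the last assertion, suppose $B$ has no good subset of size at least $\varepsilon^t|B|$. Split $B$, split both resulting sets, and continue to depth $t$. Choosing a column in each final set gives a $(t,s)$-tree. □

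## 3. Good sets at the scale of the ladder

A tree is built by splitting one set at a time. The next proof instead splits a union of equally large sets taken from many depths of a nested family. This forces a single row to behave in the same way at many depths.

**Theorem 8.** *Let $f$ omit $(k,\delta)$-ladders, let $0<\varepsilon<1$, and put $Q=\lceil4/\varepsilon\rceil$. Then every nonempty $B_0\subseteq Y$ contains a $(\delta,\varepsilon)$-good set of size at least $2^{-Q^{4k^2}}|B_0|$.*

*Proof.* Let $n\ge1$ be the largest size of a good subset of $B_0$. Put $K=2k-1$ and $R=Q^K$, and define
$$M_\ell=R^\ell,\qquad h_0=0,\quad h_{\ell+1}=QRh_\ell+M_\ell,\qquad D_0=2,\quad D_{\ell+1}=QD_\ell^{QR}.$$
Since $h_{\ell+1}/M_{\ell+1}=Qh_\ell/M_\ell+1/R$, we have
$$h_K/M_K=(1+Q+\dots+Q^{K-1})/R<1 .$$

Say that a row *separates* two sets of columns if, for some $r$, it is at most $r$ on one of them and at least $r+\delta$ on the other. An *$\ell$-system* consists of $M_\ell$ sets called *members* and a set $W$ called the *tail*, all nonempty and pairwise disjoint, with the following property. Among any more than $h_\ell$ members there are distinct members $P_1,\dots,P_\ell$ such that, for each $a\in[\ell]$, some row separates
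$$P_1\cup\dots\cup P_a\quad\text{from}\quad P_{a+1}\cup\dots\cup P_\ell\cup W. \tag{1}$$
This property is preserved when the sets are replaced by nonempty subsets.

*Claim. If $w>n$ is an integer, $B\subseteq B_0$ and $|B|\ge D_\ell w$, then $B$ contains an $\ell$-system all of whose sets have size $w$.*

For $\ell=0$, any two disjoint sets of size $w$ will do. Assume the claim for $\ell$, and let $|B|\ge D_\ell^{QR}Qw$. Apply the claim $QR$ times, first in $B$ and then always inside the tail of the previous system. The $i$-th system is chosen with sets of size $D_\ell^{QR-i}Qw$.

Shrink all members of these systems to size $Qw$, and list them system by system in the order of construction. The list consists of $QRM_\ell=QM_{\ell+1}$ disjoint sets. Their union has more than $n$ points, so some row $x$ splits it, at some threshold $r$.

Call a member *low* if it has at least $w$ points with $f(x,\cdot)\le r$. Call it *high* if it has at least $w$ points with $f(x,\cdot)\ge r+\delta$. A member may be both. The fraction of members that are low is at least $\varepsilon-1/Q\ge3/Q$. So at least $3M_{\ell+1}$ members are low, and likewise at least $3M_{\ell+1}$ are high.

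Take the shortest initial segment of the list that contains $M_{\ell+1}$ low members or $M_{\ell+1}$ high members. The two cases are symmetric, so suppose it contains $M_{\ell+1}$ low members. It contains at most $M_{\ell+1}$ high members, and the system in which it ends has only $M_\ell\le M_{\ell+1}$ members. Hence a strictly later system has a high member. From that member choose $w$ points with $f(x,\cdot)\ge r+\delta$, to form the new tail $W$. From each low member of the segment choose $w$ points with $f(x,\cdot)\le r$, to form the new members.

We check that this is an $(\ell+1)$-system. Take more than $QRh_\ell+M_\ell$ new members. Let $P_{\ell+1}$ be one of them from the last system represented. More than $QRh_\ell$ of them come from earlier systems, so one earlier system supplies more than $h_\ell$. Among these we find $P_1,\dots,P_\ell$ satisfying (1) with the tail of that earlier system. That tail contains $P_{\ell+1}\cup W$, so the first $\ell$ separations hold. The row $x$ separates $P_1\cup\dots\cup P_{\ell+1}$ from $W$. The claim follows.

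Suppose now that $|B_0|\ge D_K(n+1)$. Since $M_K>h_K$, the claim gives sets $P_1,\dots,P_K,W$ as in (1). Choose points $y_1,\dots,y_{K+1}$, one from each of these sets in order. For every $a\in[K]$, some row separates $\{y_1,\dots,y_a\}$ from $\{y_{a+1},\dots,y_{K+1}\}$.

At least $k$ of these $2k-1$ separations have the same orientation. After reversing the sequence if necessary, there are $a_1<\dots<a_k$ whose rows are low on the initial segment and high on the final one. These rows form a $(k,\delta)$-ladder with the columns $y_{a_1+1},\dots,y_{a_k+1}$. Each threshold lies between two values of $f$, hence in $[0,1]$. This is a contradiction.

Therefore $|B_0|\le2D_Kn$. Finally, $QD_{\ell+1}\le(QD_\ell)^{QR}$ and $QR=Q^{2k}$, so
$$2D_K\le(2Q)^{Q^{2k(2k-1)}}\le2^{Q^{4k^2}}.\qquad\square$$

## 4. The upper bounds

**Proposition 9.** *Let $k\ge1$, $\delta>0$, $0<\gamma\le1$ and $0<\varepsilon<1$. With $Q=\lceil4/\varepsilon\rceil$ and $t=\binom{2k}{k}-1$,*
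$$N(k,\delta,\delta+\gamma,3\varepsilon)\le(1+1/\gamma)^{4^{Q^{4k^2}}/\varepsilon},\qquad N(k,\delta,2\delta+\gamma,3\varepsilon)\le(1+1/\gamma)^{\varepsilon^{-2t-1}}.$$

*Proof.* Apply Lemma 7 at scale $s_0=\delta$ using Theorem 8, or at scale $s_0=2\delta$ using Fact 3. Group the rows according to the vector $(\lfloor r(x,j)/\gamma\rfloor)_{j\le m}$. There are at most $(1+1/\gamma)^m$ groups. For each group $A$ and each $j$, all but less than a $3\varepsilon$ fraction of the entries of $A\times B_j$ lie in one half-open interval of length $s_0+\gamma$. □

With a further $\delta$ of room, the rows need not be grouped so finely.

**Proposition 10.** *For $k\ge1$, $\delta>0$ and $0<\gamma\le1$ there is $C=C(k,\gamma)$ such that, for all sufficiently small $\varepsilon$,*
$$N(k,\delta,3\delta+\gamma,10\varepsilon)\le\exp\big(C\log^2\tfrac1\varepsilon\big).$$

*Proof.* Take $B_1,\dots,B_m$ and $r(x,j)$ from Lemma 7 at scale $2\delta$, so that $m\le\varepsilon^{-2t-1}$. Let $p(x,j)$ be the least $p$ such that $f(x,\cdot)\le p$ at $6\varepsilon|B_j|$ or more points of $B_j$.

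Sample $w=\lceil\varepsilon^{-4}\rceil$ independent uniform points from each $B_j$. Call a row $x$ *typical* if, for every $j$:

- fewer than $4\varepsilon w$ of its sampled values in $B_j$ are below $r(x,j)$;
- at least $5\varepsilon w$ of them are at most $p(x,j)$.

By Hoeffding's inequality, we can fix the sample so that at most a fraction $2me^{-2/\varepsilon^2}$ of the rows are not typical.

Let $q(x,j)$ be the $\lceil5\varepsilon w\rceil$-th smallest sampled value of $x$ in $B_j$. For typical $x$ we have $r(x,j)\le q(x,j)\le p(x,j)$. Hence
$$f(x,y)\in[\,q(x,j),\,q(x,j)+2\delta\,)\tag{2}$$
for all but fewer than $9\varepsilon|B_j|$ of the points $y\in B_j$.

For each $r\in\gamma\mathbb Z\cap[0,1]$, associate to $x$ a map on the $mw$ sample positions. It is $0$ where $f(x,\cdot)\le r$, it is $1$ where $f(x,\cdot)\ge r+\delta$, and it is $*$ elsewhere. A shattered set of size $k$ would give a $(k,\delta)$-ladder, so Fact 5 applies for each $r$. Assign to each row one of the resulting total maps for each $r$, and group the typical rows according to these assignments. There are $N_0\le\exp(C\log^2\frac1\varepsilon)$ groups.

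Two rows in one group differ by less than $\delta+\gamma$ at every sampled point. Indeed, otherwise some $r$ would give them the values $0$ and $1$ there. Their order statistics $q(x,j)$ therefore also differ by less than $\delta+\gamma$. By (2), $f$ is $9\varepsilon$-almost $(3\delta+\gamma)$-constant on the product of any group with any $B_j$.

Finally, add the rows that are not typical to the largest group. For small $\varepsilon$ that group has at least $|X|/(2N_0)$ rows, and $4mN_0e^{-2/\varepsilon^2}\le\varepsilon$. So the error rises by at most $\varepsilon$. □

## 5. A frame for the lower bounds

In this section and the next, $d\in\{2,3,4\}$, $0<s\le1$ and $s<d\delta$. We construct matrices $F$ with values in $\{0,\dots,d\}$ and put $f=sF/d$. A difference of one unit in $F$ is too small for a ladder. On the other hand, $f$ is not $\varepsilon$-almost $s$-constant on a rectangle in which the values $0$ and $d$ each have density at least $\varepsilon$.

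**5.1. Staircases.** A *$K$-staircase* in an integer matrix $F$ consists of rows $x_1,\dots,x_K$, columns $y_1,\dots,y_K$ and one integer $r$ such that $F(x_i,y_j)\ge r+2$ for $i\le j$ and $F(x_i,y_j)\le r$ for $i>j$. Any subset of the indices gives a staircase. Reversing the indices gives a staircase in the transpose.

**Lemma 11.** *If $F$ has no $K$-staircase, then $f$ omits $(3K+1,\delta)$-ladders.*

*Proof.* Given such a ladder, put $\rho_i=\max_{j<i}F(x_i,y_j)$ for $i\ge2$. Since $s/d<\delta$, we have $F(x_i,y_j)\ge\rho_i+2$ for $j\ge i$. Thus $\rho_i\in\{0,1,2\}$, and $K$ indices with the same $\rho_i$ give a staircase. □

**Lemma 12.** *Let $h_a\colon U\to\{0,1,2\}$ be a family of functions. Suppose that for any two points $y,y'$, at most one $a$ satisfies $\{h_a(y),h_a(y')\}=\{0,2\}$. Then a matrix each of whose rows is a constant plus some $h_a$ has no $3$-staircase.*

*Proof.* On the three columns of a staircase, the functions $h_a$ of its second and third rows must take the values $(0,2,2)$ and $(0,0,2)$. They are different, yet both take the values $0,2$ on $y_1,y_3$. □

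**5.2. Gluing.** We place many small matrices on the edges of a sparse graph. The graph is chosen so that no partition can avoid the matrix that is bad for it.

**Lemma 13.** *Let $L$ be a sufficiently large integer and put $m=L^{25}$. Let $\Lambda$ be a nonempty set with $|\Lambda|\le L$, and let $G$ be an abelian group with $|G|\le e^L$. There is a bipartite graph $\Gamma\subseteq[m]\times[m]$ containing no $K_{21,21}$, whose edges carry labels $\lambda_{ij}\in\Lambda$ and shifts $\tau_{ij}\in G$, with the following property. For every $\lambda\in\Lambda$ and all $S,S'\subseteq[m]\times G$ of density at least $1/L$, there are $(i,\xi)\in S$ and $(j,\xi')\in S'$ such that*
$$(i,j)\in\Gamma,\qquad\lambda_{ij}=\lambda,\qquad\xi-\xi'=\tau_{ij}.\tag{3}$$

In particular, any two subsets of $[m]$ of density at least $1/L$ are joined by an edge of every label. When no group is mentioned, $G$ is trivial.

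*Proof.* Include each edge independently with probability $p=m^{-1/10}$, with an independent uniform label and shift. The expected number of copies of $K_{21,21}$ is at most $m^{42}p^{441}=o(1)$.

For a label $\lambda$ and a character $\psi$ of $G$, consider the $m\times m$ matrix that equals $\psi(\tau_{ij})$ on edges labelled $\lambda$ and $0$ elsewhere. Its entries have expectation $p/|\Lambda|$ if $\psi$ is trivial, and $0$ otherwise. Subtract the expectation and call the result $Z_{\lambda,\psi}$.

An off-diagonal entry of $Z_{\lambda,\psi}Z_{\lambda,\psi}^*$ is a sum of $m$ independent centred variables of modulus at most $1$. By Hoeffding's inequality, its modulus exceeds $m^{0.59}$ with probability at most $4\exp(-m^{0.18}/4)$. There are at most $Le^Lm^2$ such entries in all, and $m^{0.18}=L^{4.5}$. So with probability $1-o(1)$ none of them exceeds $m^{0.59}$. Bounding the norm by absolute row sums then gives
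$$\|Z_{\lambda,\psi}\|^2\le m+m^{1.59}\le m^{1.6}\quad\text{for all }\lambda,\psi .$$

Fix such an outcome with no $K_{21,21}$. Take the $0/1$ matrix of the relation (3) on $[m]\times G$, and subtract $p/(|\Lambda||G|)$ from every entry. The Fourier transform on $G$ turns the result into a block-diagonal matrix with blocks $Z_{\lambda,\psi}$. Hence the number of solutions of (3) in $S\times S'$ is at least
$$\frac{p|S||S'|}{L|G|}-m^{0.8}\sqrt{|S||S'|}\ \ge\ \Big(\frac{pm}{L^2}-m^{0.8}\Big)\sqrt{|S||S'|}.$$
This is positive, because $pm/L^2=m^{0.82}$. □

Let $\mathcal G$ be a family of functions $U\times U\to\{0,\dots,d\}$. Assign a member $g_{ij}\in\mathcal G$ to each edge of $\Gamma$. The *glued matrix* has $X=Y=[m]\times U$ and
$$F\big((i,x),(j,y)\big)=\begin{cases}g_{ij}(x,y)&(i,j)\in\Gamma,\\ 1&\text{otherwise.}\end{cases}$$
Call $\mathcal G$ *$K$-tame* if neither of the following two matrices with entries $g(x,y)$ has a $K$-staircase:

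- the *row stack*, with rows $(g,x)\in\mathcal G\times U$ and columns $y\in U$;
- the *column stack*, with rows $x\in U$ and columns $(g,y)\in\mathcal G\times U$.

**Lemma 14.** *If $\mathcal G$ is $K$-tame, the glued matrix has no $(K+42)^4$-staircase.*

*Proof.* Suppose there is one, with rows $(i_a,x_a)$ and columns $(j_a,y_a)$. Two applications of the pigeonhole principle give $K+42$ indices on which the $i_a$ are all equal or all distinct, and the $j_a$ are all equal or all distinct.

Suppose the $j_a$ are all equal. Every row except the first is nonconstant on the staircase, so it comes from an edge of $\Gamma$. We obtain a $K$-staircase in the row stack. If the $i_a$ are all equal, we obtain one in the column stack in the same way.

Suppose both sequences have distinct terms. The value $1$ cannot be both at most $r$ and at least $r+2$. So either all pairs $(i_a,j_b)$ with $a\le b$ are edges, or all pairs with $a>b$ are. Either alternative gives a $K_{21,21}$. □

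**5.3. Pieces and cells.** Suppose that $f=sF/d$, with $F$ glued, has an $(s,\varepsilon)$-partition of size at most $N$. For a part $P$ of $X$ and $i\in[m]$, call $A=\{x\in U:(i,x)\in P\}$ a *piece over $i$* if
$$|A|\ge\frac{|P|}{20m}\qquad\text{and}\qquad|A|\ge\frac{|U|}{20N}.$$
Define the pieces of $Y$ in the same way. The sets that fail the first inequality cover at most $1/20$ of $X$, and so do those that fail the second. Thus pieces cover at least $17/20$ of each side, even if a further $1/20$ was discarded before partitioning.

Let $A$ be a piece of $X$ over $i$ and $B$ a piece of $Y$ over $j$, where $(i,j)\in\Gamma$. Call $(A,B)$ *$\theta$-mixed* if $g_{ij}$ takes each of the values $0$ and $d$ at $\theta|A||B|$ or more points of $A\times B$. The parts containing $A$ and $B$ show that
$$\text{a $\theta$-mixed pair exists only if}\quad\varepsilon>\frac{\theta}{400m^2}.\tag{4}$$

Suppose now that $U=\Sigma^T\times\Omega$ for a finite alphabet $\Sigma$ and a finite set $\Omega$. For a word $\sigma$ of length at most $T$, write $[\sigma]$ for the set of points whose first component begins with $\sigma$.

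**Lemma 15.** *Put $\eta=1/(4T|\Sigma|)$. For every nonempty $A\subseteq U$ there is a word $\sigma$ with $|A\cap[\sigma]|\ge\frac34|A|$ such that either $\sigma$ has length $T$, or at least two letters $\alpha$ satisfy $|A\cap[\sigma\alpha]|\ge\eta|A|$.*

*Proof.* Start at the empty word. While neither alternative holds, append the letter that keeps the most points of $A$. Each step loses at most $|\Sigma|\eta|A|$ points, and there are at most $T$ steps. □

We fix one such word for each piece and call $[\sigma]$ its *cell*. The sets $\{i\}\times[\sigma]$, taken over all pieces of one side, cover at least $\frac34\cdot\frac{17}{20}>\frac58$ of that side.

## 6. The lower bounds

**6.1. Below $4\delta$: quasi-polynomially many parts.**

**Proposition 16.** *There is an absolute constant $k_1$ such that, for $0<s\le1$, $s<4\delta$, all large $n$ and $\varepsilon\le n^{-103}$,*
$$N(k_1,\delta,s,\varepsilon)>\chi^*(n)/(80n).$$

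*Proof.* Take a graph of chromatic number $\chi^*=\chi^*(n)$ whose edges are partitioned into $n$ complete bipartite graphs, some possibly empty. Let $h_a$ be $0$ on one side of the $a$-th of them, $2$ on its other side, and $1$ elsewhere. Vertices on which all the $h_a$ agree are nonadjacent and have the same neighbours. So we may assume there are at most $3^n$ vertices.

There is a nonempty vertex set $U$ whose independent subsets all have size at most $2n|U|/\chi^*$. Otherwise, repeatedly removing a largest independent set would colour the graph with at most $\lceil\frac12\chi^*\log3\rceil<\chi^*$ colours.

Take $d=4$, $\Lambda=[n]^2$ and $L=n^2$. On an edge of $\Gamma$ labelled $(a,b)$, place
$$g(x,y)=h_a(x)+h_b(y)\qquad(x,y\in U).$$
By Lemma 12 and its transpose, this family is $3$-tame. Lemmas 11 and 14 give $k_1$.

Suppose there is an $(s,\varepsilon)$-partition of size at most $N=\chi^*/(80n)$. Every piece $A$ is then at least twice as large as any independent subset of $U$. Hence some $h_a$ takes each of the values $0$ and $2$ at $|A|/(2n)$ or more points of $A$. For otherwise, deleting the points with the rarer of these two values, for each $a$, would leave an independent set of size greater than $|A|/2$.

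At least half of the indices $i$ carry a piece of $X$. So one $a$ serves for a piece over each $i$ in a set $I$ of density at least $1/(2n)$. Similarly, one $b$ serves for a piece of $Y$ over each $j$ in a set $J$ of density at least $1/(2n)$. An edge in $I\times J$ labelled $(a,b)$ gives a $(2n)^{-2}$-mixed pair. By (4), $\varepsilon>1/(1600n^{102})$, a contradiction for large $n$. □

**6.2. Below $3\delta$: exponentially many parts.** Here a row and a column each carry a bit, and the extreme values appear where the two are linked and their bits agree. Elsewhere a sequence of linear tests decides whose bit is displayed. The tests are arranged so that, near its extreme entries, a row almost always displays its own bit, and so does a column. This is what prevents staircases.

**Proposition 17.** *There is an absolute constant $k_2$ such that, for $0<s\le1$, $s<3\delta$, all large $T$ and $\varepsilon\le T^{-307}$,*
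$$N(k_2,\delta,s,\varepsilon)>2^T.$$

*Proof.* Choose a prime $q$ with $T\le q\le2T$. Put $\Sigma=\mathbb F_q^2$, $U=\Sigma^T$ and $G=\mathbb F_q^{2T}$. Write the letters of $x\in U$ as $x_p=(x_p',x_p'')$, and set $x_0''=0$. For $0\le v<T$ let
$$\ell_v(x_p)=x_p'+vx_p''.$$
A nonzero element of $\Sigma$ lies in the kernel of at most one $\ell_v$.

*The family.* A member is specified by a label $(t,\alpha,u,\beta)\in([T]\times\Sigma)^2$ and a shift $\tau\in G$. Its *level* is $v=\min(t,u)-1$. Let $a(x)$ be the indicator of $x_t=\alpha$, and let $b(y)$ be the indicator of $y_u=\beta$. A pair $(x,y)$ undergoes $2v$ tests, two for each $p\in[v]$:
$$\text{test }2p-1:\quad x_{p-1}''-\ell_v(y_p)=\tau_{2p-1},\qquad\quad\text{test }2p:\quad\ell_v(x_p)-y_{p-1}''=\tau_{2p}.$$
The pair is *linked* if it passes all of them. This condition has the form
$$\Phi_v(x)-\Psi_v(y)=(\tau_1,\dots,\tau_{2v}),$$
where $\Phi_v,\Psi_v\colon U\to\mathbb F_q^{2v}$ are linear maps that depend only on the first $v$ letters. The image of each has codimension at most $1$. Define $g(x,y)$ by three cases.

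1. If the pair is linked and $a(x)=b(y)$, then $g=3a(x)$.
2. If it is linked with $a(x)\ne b(y)$ and $u\le t$, or if its first failed test has even index, then $g=1+b(y)$.
3. If it is linked with $a(x)\ne b(y)$ and $t<u$, or if its first failed test has odd index, then $g=1+a(x)$.

*The family is $6$-tame.* Suppose the row stack has a $6$-staircase with columns $y^1,\dots,y^6$ and threshold $r$, necessarily $0$ or $1$. Consider its row $i$, for $2\le i\le6$, and write $b_i$ for the function $b$ of that row.

A row with $a=0$ takes values in $\{0,1,2\}$, and a row with $a=1$ takes values in $\{1,2,3\}$. So row $i$ has $a=r$, and its entries in the staircase are $3r$ and $2-r$. Call these entries *extreme* and *opposed* respectively. An extreme entry comes from case 1, so it is linked and has $b_i=r$. An opposed entry comes from case 2, so it has $b_i=1-r$. For either value of $r$ it follows that
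$$b_i(y^j)=1\iff j\ge i.\tag{5}$$
Case 2 also gives the following.

$(\ast)$ At an opposed entry, either the pair is linked and $u=v+1$, or the first failed test is even.

Let $p$ be the first position at which $y^1$ and $y^6$ differ. Row $i$ is extreme at one of these two columns and opposed at the other. Let $v$ be its level.

- Suppose $p\le v$. Tests $1,\dots,2p-2$ involve only letters of the column before position $p$, so both columns pass them. By $(\ast)$, both columns also pass test $2p-1$. Hence $\ell_v(y^1_p-y^6_p)=0$, which holds for at most one $v$.
- Suppose $p>v$. Then both columns are linked to the row, so $u=v+1$ by $(\ast)$. By (5) the columns differ at position $u$. Hence $v=p-1$.

The five rows therefore have at most two levels among them, and three rows share a level $v$. The sets of columns at which these three rows are extreme are nonempty and strictly nested. The map $\Psi_v$ is constant on the largest set. Each of the other two rows is linked to one column of that set, hence to all of its columns, including one at which it is opposed. By $(\ast)$, both of these rows have $u=v+1$.

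Call them $i<i'$. By (5), $b_i(y^i)=b_i(y^6)=1$, so $y^i$ and $y^6$ have the same letter at position $v+1$. Then $b_{i'}(y^i)=b_{i'}(y^6)$, contradicting (5).

For the column stack, transpose the staircase and exchange $a$ with $b$, $t$ with $u$, and $\Phi_v$ with $\Psi_v$. Opposed entries now come from case 3. So $(\ast)$ becomes: either the pair is linked and $t=v+1$, or the first failed test is odd. Tests $1,\dots,2p-1$ involve only letters of $x$ before position $p$, and test $2p$ plays the role that test $2p-1$ played above. The rest of the argument is unchanged.

*Counting parts.* Apply Lemma 13 with $\Lambda=([T]\times\Sigma)^2$, $L=T^2q^4$ and the group $G$. On each edge, place the member specified by its label and shift, and take $d=3$. Lemmas 11 and 14 give $k_2$.

Suppose there is an $(s,\varepsilon)$-partition of size at most $N=|U|/40$. Then every piece has at least two points. Apply Lemma 15, with $\Omega$ a single point. The cell of a piece $A$ cannot be a single point, so its word has length $t-1$ for some $t\in[T]$. Moreover, for some letter $\alpha$, the indicator of $x_t=\alpha$ takes each of its two values at $\eta|A|$ or more points of $A$ inside the cell, where $\eta=1/(4Tq^2)$. Choose such an $\alpha$ and call $(t,\alpha)$ the *type* of $A$.

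For some type $(t,\alpha)$, the cells of that type cover at least a fraction $1/(2Tq^2)$ of $X$. Choose a type $(u,\beta)$ for $Y$ in the same way, and put $v=\min(t,u)-1$.

Let $S$ be the set of $(i,\xi)\in[m]\times G$ such that $(\xi_1,\dots,\xi_{2v})=\Phi_v(x)$ for some $x$ in the cell of a piece of $X$ over $i$ of type $(t,\alpha)$. Define $S'$ from $Y$, $(u,\beta)$ and $\Psi_v$ in the same way. The images of $\Phi_v$ and $\Psi_v$ have codimension at most $1$, so both sets have density at least $1/(2Tq^3)\ge1/L$.

Lemma 13 gives an edge $(i,j)$ labelled $(t,\alpha,u,\beta)$, and pieces $A$ over $i$ and $B$ over $j$ of these types, whose cells contain a linked pair. Both cells fix at least the first $v$ letters, so every pair from the two cells is linked. By case 1, $(A,B)$ is $\eta^2$-mixed. Since $m\le(16T^6)^{25}$, (4) gives $\varepsilon>T^{-307}$ for large $T$. This is a contradiction, so every $(s,\varepsilon)$-partition has size greater than $q^{2T}/40\ge2^T$. □

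**6.3. Below $2\delta$: doubly exponentially many parts.** This construction has two stages. The first forces both sides to determine a binary word of length $T$. There are $2^T$ such words, enough to be the vertices of a second graph. The second stage then forces one side to determine exponentially many further bits.

**Proposition 18.** *There is an absolute constant $k_3$ such that, for $0<s\le1$, $s<2\delta$, all large multiples $T$ of $50$ and $\varepsilon\le T^{-52}$,*
$$N(k_3,\delta,s,\varepsilon)>\exp\big(2^{T/50}/8\big).$$

*Proof.* Take $d=2$ and $n=2^{T/50}$. Greedy selection and Hoeffding's inequality give a set $\Omega\subseteq\{0,1\}^n$ with $|\Omega|\ge e^{n/8}$ whose distinct elements differ in at least $n/4$ coordinates.

Two independent uniform elements of a set $E\subseteq\Omega$ with $|E|\ge2$ have expected distance at least $n/8$. Hence some coordinate takes each of its two values at $|E|/16$ or more points of $E$. Call such a coordinate *balanced* for $E$.

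*The family.* Apply Lemma 13 with labels $[n]^2$ and $L=n^2$. The resulting graph $\Gamma'$ has $n^{50}=2^T$ vertices on each side, which we identify with $\{0,1\}^T$. On an edge labelled $(a,b)$, place the function $\omega_a+\omega'_b$ on $\Omega\times\Omega$. Each of its rows and columns varies by at most $1$, so these functions form a $2$-tame family. Let $g_\infty$ be the glued matrix on $U\times U$, where $U=\{0,1\}^T\times\Omega$. By Lemma 14 it has no $44^4$-staircase.

For $u\in[T]$, define
$$g_u\big((z,\omega),(z',\omega')\big)=\begin{cases}2z'_u&\text{if $z$ and $z'$ agree before position $u$,}\\1&\text{otherwise,}\end{cases}$$
and let $g_u^*$ be its transpose. Let $\mathcal G$ consist of $g_\infty$ and all the $g_u$ and $g_u^*$.

Consider a staircase in the row stack of $\mathcal G$. Fewer than $44^4$ of its rows come from $g_\infty$. At most one comes from the $g_u^*$, since their rows vary by at most $1$. Every row of a $g_u$ equals $0$ on $[\sigma0]$, $2$ on $[\sigma1]$ and $1$ elsewhere, for some word $\sigma$. These functions satisfy the hypothesis of Lemma 12, so at most two rows come from the $g_u$. The column stack is symmetric. Thus $\mathcal G$ is $(44^4+3)$-tame.

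Glue $\mathcal G$ along a graph $\Gamma$ from Lemma 13, with $\Lambda=\mathcal G$, $L=8(T+1)$ and $m=L^{25}$. Lemmas 11 and 14 give $k_3$. For large $T$ we have $8m^2\le n$.

*Counting parts.* Suppose there is an $(s,\varepsilon)$-partition of size at most $N=|U|/60$, so that every piece has at least three points. Apply Lemma 15, with $\eta=1/(8T)$. Say that $(i,z)$ has *depth* $t\in[T+1]$ on the $X$ side if some piece of $X$ over $i$ has the cell $[z_1\cdots z_{t-1}]$. Define depths on the $Y$ side in the same way.

Let $\pi(z)$ and $\pi'(z)$ be the fractions of indices $i$ for which $(i,z)$ has a depth on the $X$ side and on the $Y$ side respectively. Each has mean at least $5/8$. Since $\min(\pi,\pi')\ge\pi+\pi'-1$, the minimum has mean at least $1/4$. So it is at least $1/8$ on a set $Z\subseteq\{0,1\}^T$ of density at least $1/8$.

For each $z\in Z$ we can therefore choose depths $t(z),u(z)$ and sets $I_z,J_z\subseteq[m]$ of density at least $1/L$ with the following property. Every $(i,z)$ with $i\in I_z$ has depth $t(z)$ on the $X$ side, and every $(j,z)$ with $j\in J_z$ has depth $u(z)$ on the $Y$ side.

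*Case A: some $z\in Z$ has $\min(t(z),u(z))\le T$.* By symmetry, suppose that $u=u(z)$ is the minimum. Take an edge in $I_z\times J_z$ labelled $g_u$, and the corresponding pieces $A$ and $B$. Put $\sigma=z_1\cdots z_{u-1}$. At least $\frac34|A|$ points of $A$ lie in $[\sigma]$, and at least $\eta|B|$ points of $B$ lie in each of $[\sigma0]$ and $[\sigma1]$. So $(A,B)$ is $\frac34\eta$-mixed.

*Case B: $t(z)=u(z)=T+1$ for every $z\in Z$.* Each $I_z\times J_z$ contains an edge labelled $g_\infty$. One such edge $(i,j)$ serves for all $z$ in a set $Z'$ of density at least $1/(8m^2)\ge1/n$. For each $z\in Z'$ there are pieces $A_z$ of $X$ over $i$ and $B_z$ of $Y$ over $j$, each with at least three quarters of its points in $\{z\}\times\Omega$. These two portions have at least two points each, so they have balanced coordinates $a(z)$ and $b(z)$.

Choose $Z_1,Z_2\subseteq Z'$ of density at least $1/n^2$ such that $a(z)=a$ is constant on $Z_1$ and $b(z)=b$ is constant on $Z_2$. The graph $\Gamma'$ has an edge $(z,z')\in Z_1\times Z_2$ labelled $(a,b)$. Then $(A_z,B_{z'})$ is $(3/64)^2$-mixed.

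In either case (4) gives $\varepsilon>T^{-52}$ for large $T$, a contradiction. So every $(s,\varepsilon)$-partition has size greater than $|U|/60\ge e^{n/8}$. □

**6.4. Proof of Theorem 2.** The upper bounds are Propositions 9 and 10 and Fact 4, after changing $\varepsilon$ by a constant factor.

Take $k_0=\max(k_1,k_2,k_3,3)$, and note that $N(k,\delta,s,\varepsilon)$ is nondecreasing in $k$. The lower bounds in (b), (c) and (d) follow from Propositions 18, 17 and 16 respectively, with $T$ or $n$ as large as those propositions allow. For (d) we also use Fact 6.

For (a), any function with values in $\{0,s\}$ omits $(2,\delta)$-ladders. Fix $N$, and take a uniformly random such function on $[n]\times[n]$ with $n$ large. With high probability, both values have density at least $1/4$ in every rectangle whose sides have size at least $n/N$. So for $\varepsilon\le1/4$ there is no $(s,\varepsilon)$-partition of size at most $N$.

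For the lower bound in (e), take $s$ times the identity matrix of order $n=\lfloor\varepsilon^{-1/2}\rfloor$. It omits $(3,\delta)$-ladders, since the second row of one would have two nonzero entries. If two columns share a part, then some rectangle of the partition contains both $0$ and $s$, each with density at least $n^{-2}\ge\varepsilon$. So $n$ parts are needed. □

**Remark 19.** The exponential loss in Theorem 8 is necessary. Let $\delta\le s<2\delta$ and $s\le1$. Take the columns $\{0,1\}^T$ and, for each shorter word $\sigma$, the row that equals $0$ on $[\sigma0]$, $s$ on $[\sigma1]$ and $s/2$ elsewhere. This is the function of [1, Proposition 3.4]. The argument of Lemma 12 shows that it omits $(3,\delta)$-ladders. By Lemma 15, its only $(s,1/(8T))$-good sets are singletons. Good sets can thus be exponentially small at every scale in $[\delta,2\delta)$, whereas Fact 3 and Lemma 7 give good sets of polynomial density at scale $2\delta$.

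**Remark 20.** Pabbaraju [8] has shown that $\chi^*(n)\ge\exp(\Omega(\log^2n))$ for infinitely many $n$. With Proposition 16, this shows that the upper bound in row (d) is attained, up to the value of $C$, along a sequence $\varepsilon\to0$.

## 7. What is open

Theorem 2 does not decide which neighbouring growth type holds at the four boundary values of $s$. In rows (b) and (c) it determines the number of exponentials but not the innermost power of $1/\varepsilon$. That power is an absolute constant in our lower bounds and grows with $k$ in our upper bounds. Finally, our $k_0$ is very large. In the spirit of [3], one can ask for the least $k$ at which each of the three transitions appears.

## Acknowledgement of provenance

Non-uniform ladders, almost constant pairs, Facts 3 and 4, and the three-valued tree function behind $g_u$ are due to Conant and Terry [1, 2]. The idea of adding a function of the row to a function of the column comes from their Example 2.7 in [2]. The treatment of the scale loss in [3, §6] prompted the question studied here. Good sets and the splitting argument of Lemma 7 go back to Malliaris and Shelah [4].

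Fact 5, and the use of the graphs of Fact 6 as partial concept classes, are from Alon, Hanneke, Holzman and Moran [6]. Quasi-polynomial sup-norm covers at the sharp fat-shattering scale, of the kind used in Proposition 10, appear in Aiyer, Mansour, Moran, Shao and Waknine [9]. Lemma 13 is a routine random construction in the spirit of Alon and Roichman [12]. The tests of §6.2 were suggested by the expanding and contracting directions of the linear maps in the Margulis and Gabber–Galil expanders [13].

The contribution of this paper is the classification of growth types in rows (b)–(d) of Theorem 2, with the argument of Section 3 and the constructions of Section 6.
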